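# Logarithmically Many Pairwise Choice Markov Chains Approximate Any RUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Random Utility Model (RUM) describes a population of users, each of whom ranks $n$ items and picks the best one from any offered slate. Chierichetti, Kumar, and Tomkins (2021) showed that approximating a general RUM on all slates takes a mixture of $\widetilde\Theta(n)$ multinomial logits, and that some RUMs are not Pairwise Choice Markov Chain (PCMC) models. We determine what happens when PCMC models are mixed. For every fixed total variation error $\epsilon\in(0,1/2)$, a mixture of $\Theta(\log n)$ PCMC models is sufficient and, in the worst case, necessary. On slates of linear size, $O(1)$ components suffice. The lower bound allows arbitrary real transition rates, and for $\epsilon<1/8$ it uses only slates of three items. Two other standard models with $\Theta(n^2)$ parameters do not share this exponential saving. For fixed $\epsilon<1/16$, some RUMs require $\Omega(n)$ Markov chain choice models, which is tight, and some require $\Omega(\sqrt{n/\log n})$ order-2 context-dependent utility models.

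## 1. Introduction

A common way to model a heterogeneous population is to divide it into latent classes and fit a simple choice model to each. McFadden & Train (2000) justified this practice by showing that mixtures of multinomial logits (MNLs) approximate every RUM. Chierichetti et al. (2021) counted the classes needed: on $n$ items the answer is $\widetilde\Theta(n)$. This agrees with their bound on representation size, since a RUM can carry $\Omega(n^2)$ bits while an MNL has only $n$ parameters.

Several well-known models have $\Theta(n^2)$ parameters. These include the PCMC model (Ragain & Ugander, 2016), the Markov chain choice model (Blanchet et al., 2016), and the context-dependent utility model, or CDM (Seshadri et al., 2019). Counting bits does not prevent even one such model from approximating any RUM. Chierichetti et al. (2021, Appendix C) nevertheless exhibit a RUM on three items that is not a PCMC model, and one on four items that is not a CDM.

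How far do these obstructions extend? They might disappear once a few components are mixed, or the extra parameters might be of no help at all.

**Results.** The answer depends on the model. The table gives the worst-case number of components needed to approximate a RUM on every slate, to a fixed total variation error $\epsilon>0$.

| Component | Number of components | Range of $\epsilon$ | Reference |
|---|---|---|---|
| PCMC | $\Theta(\log n)$ | $\epsilon<1/2$ | Theorems 3 and 6 |
| Markov chain | $\Theta(n)$ | $\epsilon<1/16$ | Theorem 13 |
| CDM (order 2) | $\Omega(\sqrt{n/\log n})$ and $O(n)$ | $\epsilon<1/16$ | Theorem 14 |

The two $O(n)$ upper bounds are inherited from MNL mixtures.

Our upper bound gives $O(\epsilon^{-3}\log(2n/k))$ PCMC components for all slates of size *at least* $k$. Its idea is to store a sampled user in the outgoing rates of an item. The chain on a slate then polls the users stored in that slate's items. A large slate needs many samples, but it also holds many. On slates of size at least $n/6$, this yields $O(1)$ PCMC components where $\Omega(n)$ Markov chain components can be necessary. The saving is in the number of classes: the total number of parameters remains $\widetilde O(n^2)$.

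The matching lower bound is the harder part. Its hard RUM consists of only $O(\log n)$ permutations, and so has a much shorter description than a general PCMC matrix. Nor can the bound come from a fixed distribution on slates, since $O(1)$ components have small average error under any such distribution (Corollary 4). We instead use the mixture itself to locate a few slates that it confuses. The argument applies to every model whose predictions on a slate are semialgebraic functions of a bounded number of parameters for each pair in that slate.

**Organization.** Section 2 discusses earlier work and Section 3 sets the notation. Sections 4 and 5 contain the bounds for PCMC mixtures, and Section 6 treats the other two models. The remaining proofs are in Appendix A.

## 2. Related Work

The closest work is Chierichetti et al. (2021). They show that $O(n/\epsilon^2)$ sampled permutations, and hence as many MNLs, approximate a RUM on all slates. We reuse their approach of sampling followed by a union bound, together with the standard simulation of a permutation by geometric weights. Chierichetti et al. (2026) extend the $\Omega(n^2)$-bit lower bound to $\ell_\infty$ error. The instances in Section 6 embed set systems into rankings in the manner of these two papers.

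Ragain & Ugander (2016) show that PCMC models contain the MNLs and need not be RUMs, and they compare a single PCMC model experimentally with MNL mixtures. Chang et al. (2022) and Aouad & Désir (2022) study the approximation of RUMs by models with item features. We know of no earlier bounds on the size of PCMC, Markov chain, or CDM mixtures for general RUMs, beyond the upper bound inherited from MNLs and the failure of a single component.

A PCMC model on three items resembles a simultaneous number-on-forehead protocol, since each rate depends on only two of the items. Kelley et al. (2024) separate deterministic from randomized number-on-forehead protocols by an explicit function, and Yang & Zhang (2025) obtain an optimal separation for one-way protocols. We follow the pigeonhole pattern of the latter work, which fixes a few values of one input and then passes to a product set in the others. Those results count bits, whereas our rates are unrestricted reals. To handle reals we use the homogeneous boxes of semialgebraic relations (Alon et al., 2005; Fox et al., 2016).

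Our constant-size gadgets are related to bounded indistinguishability for OR (Bogdanov et al., 2016), and to RUMs that agree on small slates (Chierichetti et al., 2024).

## 3. Preliminaries

A *slate* is a nonempty subset of $[n]$. A *choice model* $M$ assigns to each slate $S$ a distribution $M_S$ on $S$. We say that $M$ *$\epsilon$-approximates* $D$ on $S$ if the total variation distance between $M_S$ and $D_S$ is at most $\epsilon$. Equivalently, $M_S(A)\ge D_S(A)-\epsilon$ for every $A\subseteq S$.

A *mixture* of $M^1,\dots,M^m$ is a model $M_S=\sum_c p_cM^c_S$, where the probability vector $p$ does not depend on $S$. We consider the following models.

- A *RUM* is a distribution $D$ on permutations of $[n]$. Writing $\pi(S)$ for the highest item of $S$ in $\pi$, we let $D_S$ be the law of $\pi(S)$ for $\pi\sim D$.
- An *MNL* has weights $v(i)>0$ and chooses $i\in S$ with probability proportional to $v(i)$.
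- A *PCMC model* $Q$ has rates $q_{i,j}\ge0$ with $q_{i,j}+q_{j,i}>0$ for $i\ne j$. Here $Q_S$ is the unique stationary distribution of the continuous-time chain with these rates on the state space $S$.
- A *Markov chain model* has an initial distribution and an irreducible transition matrix on $[n]$. It chooses the first item of $S$ visited by the walk.
- A *CDM* has weights $w_{j,i}>0$ and chooses $i\in S$ with probability proportional to $\prod_{j\in S\setminus\{i\}}w_{j,i}$.

Each of the last three classes contains the MNLs.

The *density* of a subset of a finite set is its uniform measure. A *box* in $\Omega_1\times\dots\times\Omega_h$ is a product of subsets of the $\Omega_j$, called its *sides*. Each side is at least as dense as the box. We use the following standard consequence of the bounded differences inequality (McDiarmid, 1989).

**Fact 1.** *Let $\Sigma$ be finite, and let $A\subseteq\Sigma^t$ have density at least $e^{-\tau^2t/2}$. A uniform point of $\Sigma^t$ is within Hamming distance $\tau t$ of $A$ with probability at least $1-e^{-\tau^2t/2}$.*

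## 4. An Upper Bound on the Size of a PCMC Mixture

### 4.1. Storing Users in Items

Split $[n]$ into a set $U$ of items that store users and its complement $W$. Give each $u\in U$ a permutation $\pi_u$, and take one further permutation $\pi_0$. For a slate $S$, let $I(S)=S\cap U$ if this set is nonempty, and $I(S)=\{0\}$ otherwise. The winning distribution of the users available in $S$ is
$$E_S(i)=\frac{|\{u\in I(S):\pi_u(S)=i\}|}{|I(S)|}.$$

Our chain waits in $W$, moves to a uniform item $u\in S\cap U$, and quickly leaves for the favorite item of $\pi_u$.

**Lemma 2.** *For every $\delta\in(0,1)$ there is a PCMC model $Q$, with all rates positive, such that $Q_S(w)\ge(1-\delta)E_S(w)$ for every slate $S$ and every $w\in S\cap W$.*

*Proof.* Let $K=3n/\delta$. If $i$ is the $r$th highest item of $\pi$, set $v_\pi(i)=K^{n+1-r}$. Then $K\le v_\pi(i)\le K^n$, and
$$v_\pi(\pi(S))\ge(1-1/K)\sum_{i\in S}v_\pi(i).\tag{1}$$
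For $u\in U$, $i\neq u$, and distinct $w,w'\in W$, define
$$q_{u,i}=v_{\pi_u}(i),\qquad q_{w,u}=1,\qquad q_{w,w'}=K^{-n-1}v_{\pi_0}(w').$$

If $S\subseteq U$, there is nothing to prove. If $S\subseteq W$, detailed balance shows that $Q_S$ is proportional to $v_{\pi_0}$, and (1) gives the claim.

Otherwise, let $k=|S\cap U|\ge1$ and $x=Q_S$. The stationary flow from $S\cap W$ to $S\cap U$ is at most $k$, and the reverse flow is at least $K\,x(S\cap U)$. The two flows are equal, so $x(S\cap W)\ge1-n/K$.

Each $u\in S\cap U$ therefore has inflow, and hence outflow, at least $1-n/K$. If $\pi_u(S)=w\in W$, then by (1) at least a $1-1/K$ fraction of this outflow goes to $w$. The total rate out of $w$ is at most $k+n/K\le k(1+n/K)$. Balance at $w$ now gives
$$x(w)\ge\frac{(1-1/K)(1-n/K)}{1+n/K}\,E_S(w)\ge\Big(1-\frac{3n}{K}\Big)E_S(w).\qquad\square$$

### 4.2. Mixing the Chains

Lemma 2 gives no guarantee for the items in $U$. We therefore rotate this role among the components, so that each item plays it only rarely.

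**Theorem 3.** *Let $\epsilon\in(0,1)$ and $1\le k_0\le n$. For every RUM $D$ on $[n]$, some uniform mixture of $O(\epsilon^{-3}\log(2n/k_0))$ PCMC models $\epsilon$-approximates $D$ on every slate of size at least $k_0$.*

*Proof.* Set
$$\delta=\epsilon/3,\qquad b=\lceil1/\delta\rceil,\qquad G=\lceil18\delta^{-2}\ln(6en/k_0)\rceil,\qquad m=bG.$$
Take $G$ independent uniform colorings of $[n]$ with $b$ colors. Let $U_1,\dots,U_m$ be their color classes, some of which may be empty. For each $c\in[m]$, apply Lemma 2 to $U_c$, with all permutations sampled independently from $D$. Let $E^c$ and $Q^c$ be the resulting objects, and let $M$ be the uniform mixture of the $Q^c$.

Fix a slate $S$ of size $k$ and a set $A\subseteq S$. Write
$$k_c=|S\cap U_c|,\qquad Y_c=E^c_S(A\setminus U_c),\qquad \mu_c=D_S(A\setminus U_c).$$
Every item lies in exactly $G$ color classes. Thus, whatever the colorings,
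$$\frac1m\sum_c\mu_c=(1-1/b)\,D_S(A).\tag{2}$$

Given the colorings, the $Y_c$ are independent, and $Y_c$ is the average of $\max(1,k_c)$ independent Bernoulli variables of mean $\mu_c$. Let $\kappa=k/b$ and $\theta=\delta\kappa/16$. Hoeffding's lemma and the bound $\mu_c-Y_c\le1$ give
$$\mathrm E\big[e^{\theta(\mu_c-Y_c)}\mid\text{colorings}\big]\le\varphi(k_c),\qquad 
\varphi(j)=\exp\Big(\min\Big\{\theta,\frac{\theta^2}{8\max(1,j)}\Big\}\Big).$$

If $j\ge\kappa/2$, then $\varphi(j)\le e^{\theta^2/(4\kappa)}$. For every $j$, the inequality $e^y\le1+ye^y$ gives $\varphi(j)\le1+\theta^2e^\theta/8$. The variable $k_c$ is binomial with mean $\kappa$, so $\Pr[k_c<\kappa/2]\le e^{-\kappa/8}$. Using $\theta\le\kappa/16$ and $e^{-\kappa/16}\le8/\kappa$, we get
$$\mathrm E\,\varphi(k_c)\le e^{\theta^2/(4\kappa)}+\frac{\theta^2}{8}e^{\theta-\kappa/8}
\le e^{\theta^2/(4\kappa)}+\frac{\theta^2}{\kappa}\le e^{5\theta^2/(4\kappa)}.$$

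The counts $k_c$ of one coloring are multinomial, and hence negatively associated (Dubhashi & Ranjan, 1998). Since $\varphi$ is positive and nonincreasing, $\mathrm E\prod_c\varphi(k_c)\le\prod_c\mathrm E\,\varphi(k_c)$. By Markov's inequality,
$$\Pr\Big[\sum_c(\mu_c-Y_c)\ge\delta m\Big]\le\exp\Big(-m\theta\delta+\frac{5m\theta^2}{4\kappa}\Big)
=\exp\Big(-\frac{59}{1024}\delta^2Gk\Big)\le e^{-\delta^2Gk/18}.\tag{3}$$

For $k\ge k_0$, there are at most $(2en/k_0)^k$ pairs $(S,A)$ with $|S|=k$. By the choice of $G$, the probability that any of the events in (3) occurs is at most $\sum_{k\ge1}3^{-k}=1/2$. If none occurs, Lemma 2 and (2) give, for all such $S$ and $A$,
$$M_S(A)\ge\frac{1-\delta}{m}\sum_cY_c\ge\frac1m\sum_c\mu_c-2\delta\ge D_S(A)-\epsilon.\qquad\square$$

For average error, the dependence on $n$ disappears.

**Corollary 4.** *For every RUM, every distribution on slates, and every $\epsilon\in(0,1)$, some mixture of $O(\epsilon^{-3}\log(2/\epsilon))$ PCMC models has expected total variation error at most $2\epsilon$.*

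*Proof.* Run the construction with $G=\lceil18\delta^{-2}\ln(2/\epsilon)\rceil$. By (3), a fixed slate of size $k$ has error above $\epsilon$ with probability at most $2^k(\epsilon/2)^k\le\epsilon$. Averaging over slates gives the claim. $\square$

## 5. A Lower Bound on the Size of a PCMC Mixture

We now show that the logarithm is necessary. A set is *semialgebraic* if it is defined by a Boolean combination of finitely many polynomial inequalities. A function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, quantifying over real variables preserves this property.

**Definition 5.** A family of choice models is *pairwise* if there are a constant $d$ and semialgebraic functions $F_k:\mathbb R^{dk(k-1)}\to[0,1]$, all independent of $n$, with the following property. Each model in the family has a vector $\theta_{i,j}\in\mathbb R^d$ for every ordered pair of distinct items, and $i_1$ wins in $\{i_1,\dots,i_k\}$ with probability $F_k\big((\theta_{i_a,i_b})_{a\ne b}\big)$.

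PCMC models are pairwise, since the balance equations are polynomial. (We set $F_k=0$ on inadmissible rates.) CDMs are pairwise as well.

**Theorem 6.** *Fix a pairwise family and $\epsilon\in(0,1/2)$. There are constants $k$ and $\beta>0$ such that, for all sufficiently large $n$, some RUM on $[n]$ supported on $O(\log n)$ permutations has the following property. Every mixture of at most $\beta\log n$ models from the family errs by more than $\epsilon$ on the winning probability of some item in some slate of size $k$. If $\epsilon<1/8$, one can take $k=3$.*

### 5.1. The Hard RUM

We start with a constant-size example in which an item's chance of winning depends on correlations that no single competitor reveals.

**Definition 7.** An *$(s,\Delta)$-gadget* consists of random variables $Z^+,Z^-,X_1,\dots,X_s$, each uniform on a finite set $\Sigma$, and utilities $f_0,\dots,f_s:\Sigma\to\mathbb R$, such that:

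1. each $X_i$ is independent of the pair $(Z^+,Z^-)$;
2. the range of $f_0$ is disjoint from the ranges of $f_1,\dots,f_s$;
3. writing $g(z,x)=\mathbf 1[f_0(z)>\max_{i\ge1}f_i(x_i)]$, we have $\mathrm E[g(Z^+,X)-g(Z^-,X)]\ge\Delta$.

**Lemma 8.** *There is a $(2,1/4)$-gadget. For every integer $K\ge4$, there is a $(K^2,1-3/K)$-gadget.*

Given a gadget, let $\Omega=\Sigma^t$, where $t$ is the largest integer with $(s+1)|\Sigma|^t\le n$. Thus $t=\Theta(\log n)$. The items are the pairs $(i,\omega)\in\{0,\dots,s\}\times\Omega$, together with unused padding items.

There are $t$ equally likely users. User $u$ gives the item $(i,\omega)$ utility $f_i(\omega_u)$, breaks ties in a fixed way, and ranks the padding last. For $z\in\Omega$ and $x=(x_1,\dots,x_s)\in\Omega^s$, consider the slate
$$\{(0,z),(1,x_1),\dots,(s,x_s)\}.$$
Its first item wins with probability
$$P(z,x)=\frac1t\sum_{u=1}^tg\big(z_u,(x_{1,u},\dots,x_{s,u})\big).\tag{4}$$
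Changing one symbol of $z$, or of some $x_i$, changes $P$ by at most $1/t$.

### 5.2. Finding Large Boxes

We need two known facts about semialgebraic sets.

**Fact 9** (Fox et al., 2016, Theorem 1.1). *For every semialgebraic $\mathcal G\subseteq(\mathbb R^a)^h$ there is $\kappa>0$ with the following property. For all nonempty finite sets $\Omega_1,\dots,\Omega_h$ and maps $\phi_j:\Omega_j\to\mathbb R^a$, the truth value of $(\phi_1(\omega_1),\dots,\phi_h(\omega_h))\in\mathcal G$ is constant on some box of density at least $\kappa$.*

To obtain this form, add a dummy coordinate that makes all points distinct. Then apply their theorem to the denser of the relation and its complement.

**Fact 10.** *For every semialgebraic $F:\mathbb R^a\times\mathbb R^b\to[0,1]$ and $\eta>0$ there is an integer $L$ with the following property. If $\alpha_1,\dots,\alpha_{2L}$ are i.i.d. from any finitely supported distribution on $\mathbb R^a$, then with probability at least $1-\eta/2$,*
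$$\Big|\frac1L\sum_{\ell\le L}F(\alpha_\ell,\gamma)-\frac1L\sum_{\ell>L}F(\alpha_\ell,\gamma)\Big|\le\eta\quad\text{for all }\gamma\in\mathbb R^b.\tag{5}$$

Indeed, the sets $\{\alpha:F(\alpha,\gamma)>r\}$ have finite VC dimension (Goldberg & Jerrum, 1995). Apply uniform convergence to them (Vapnik & Chervonenkis, 1971), and integrate over $r\in[0,1]$.

We will have one semialgebraic condition for each component of the mixture. The next lemma handles $m$ conditions at a cost exponential in $m$, with a constant base. This dependence is what makes the final bound tight.

**Lemma 11.** *For every semialgebraic $\mathcal G\subseteq(\mathbb R^a)^h$ there is $C\ge1$ with the following property. Let $m\geq1$, let $\Omega_1,\dots,\Omega_h$ be nonempty finite sets, and let $\phi_{c,j}:\Omega_j\to\mathbb R^a$ for $c\in[m]$ and $j\in[h]$. Define the signature of $\omega\in\prod_j\Omega_j$ as*
$$\Big(\mathbf 1\big[(\phi_{c,1}(\omega_1),\dots,\phi_{c,h}(\omega_h))\in\mathcal G\big]\Big)_{c\in[m]}.$$
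*If a set $E$ has density at least $\rho>0$, and membership in $E$ depends only on the signature, then $E$ contains a box of density at least $(\rho2^{-m})^C$.*

### 5.3. Proof of Theorem 6

By Lemma 8, there is an $(s,\Delta)$-gadget with $\Delta>2\epsilon$, and we can take $s=2$ if $\epsilon<1/8$. Let $k=s+1$ and use the RUM of Section 5.1. We will find $s$ competitors and two groups of candidates. Against these competitors, the mixture will give the two groups almost the same average winning probability, while the RUM will not.

**Setup.** Consider a mixture with weights $p_1,\dots,p_m$. In component $c$, let $\alpha^c_i(z,x_i)\in\mathbb R^{2d}$ collect the parameters between $(0,z)$ and $(i,x_i)$. Let $\gamma^c(x)$ collect the parameters among the $s$ competitors. The mixture's prediction for (4) is
$$\widetilde P(z,x)=\sum_cp_c\,F\big((\alpha^c_i(z,x_i))_{i\in[s]},\,\gamma^c(x)\big),$$
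where $F$ is $F_k$ with its arguments regrouped.

Fix $\eta>0$ with $(2s+6)\eta<\Delta-2\epsilon$, and take $L$ from Fact 10. Let $\mathcal G$ be the set of $2L\times s$ arrays, with entries in $\mathbb R^{2d}$, whose rows satisfy (5). This set is semialgebraic. We will apply Lemma 11 to it twice, once as a relation on rows and once as a relation on columns. Let $C$ be the larger of the two constants.

For $\tau\le1/2$, a Hamming ball of radius $\tau t$ in $\Omega$ has at most $e^{\psi(\tau)t}$ points, where
$$\psi(\tau)=-\tau\ln\tau-(1-\tau)\ln(1-\tau)+\tau\ln|\Sigma|.$$
Choose $\tau\in(0,\eta]$ so that $2LC\psi(\tau)\le\eta^2/4$. None of these constants depends on $t$ or on the mixture. Suppose that $t$ is sufficiently large and $m\le\tau^2t/(8C)$. Then
$$2^{-C(m+1)}\ge e^{-\tau^2t/4}.\tag{6}$$

For $\mathbf z=(z_1,\dots,z_{2L})\in\Omega^{2L}$ and $x\in\Omega^s$, call component $c$ *balanced* if $(\alpha^c_i(z_\ell,x_i))_{\ell,i}\in\mathcal G$. Call $(\mathbf z,x)$ *good* if the unbalanced components have total weight at most $\eta$. Since (5) holds for every $\gamma$, goodness does not involve the parameters among the competitors. Substituting $\gamma=\gamma^c(x)$ in (5) shows that every good pair satisfies
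$$\Big|\frac1L\sum_{\ell\le L}\widetilde P(z_\ell,x)-\frac1L\sum_{\ell>L}\widetilde P(z_\ell,x)\Big|\le2\eta.\tag{7}$$

**Choosing the candidates.** Fix $x$ and draw $\mathbf z$ uniformly. The rows of each component's array are i.i.d., so each component is unbalanced with probability at most $\eta/2$. By Markov's inequality, $(\mathbf z,x)$ is good with probability at least $1/2$.

Row $\ell$ depends only on $z_\ell$. By Lemma 11 and (6), the good $\mathbf z$ therefore contain a box $B_1\times\dots\times B_{2L}$ of density at least $e^{-\tau^2t/4}$. This box depends on $x$.

Draw $w=(w^+,w^-)\in\Omega^2$ by taking the pairs $(w^+_u,w^-_u)$ to be independent copies of $(Z^+,Z^-)$. Call $w$ *typical* if
$$\frac1t\sum_u\mathrm E\big[g(Z^+,X)-g(Z^-,X)\mid (Z^+,Z^-)=(w_u^+,w_u^-)\big]\ge\Delta-\eta.$$
Say that $\mathbf z$ is *near* $w$ if $z_1,\dots,z_L$ are within distance $\tau t$ of $w^+$, and $z_{L+1},\dots,z_{2L}$ are within distance $\tau t$ of $w^-$.

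By Hoeffding's inequality, $w$ is typical with probability $1-o(1)$. Both $w^+$ and $w^-$ are uniform on $\Omega$. So, by Fact 1, the box contains a tuple near $w$ with probability at least $1-2Le^{-\tau^2t/2}$. For every $x$, both events thus hold with probability at least $1/2$.

The law of $w$ does not depend on $x$. By averaging, we can fix a typical $w$ such that, for at least half of all $x$, some $\mathbf z$ near $w$ makes $(\mathbf z,x)$ good. At most $e^{2L\psi(\tau)t}$ tuples are near $w$. We can therefore fix one of them, $\mathbf z$, for which
$$E=\{x:(\mathbf z,x)\text{ is good}\}$$
has density at least $\frac12e^{-2L\psi(\tau)t}$.

**Choosing the competitors.** With $\mathbf z$ fixed, column $i$ of each array depends only on $x_i$. By Lemma 11, $E$ contains a box $A_1\times\dots\times A_s$ of density at least
$$2^{-C(m+1)}e^{-2LC\psi(\tau)t}\ge e^{-\tau^2t/4-\eta^2t/4}\ge e^{-\eta^2t/2}.$$

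Draw $y\in\Omega^s$ as follows. Independently for each $u$, give $(y_{1,u},\dots,y_{s,u})$ the law of $X$ conditioned on $(Z^+,Z^-)=(w^+_u,w^-_u)$. By property 1 of the gadget, each $y_i$ is uniform on $\Omega$.

By Fact 1, with probability $1-o(1)$ every $y_i$ is within distance $\eta t$ of some $x_i\in A_i$. Since $w$ is typical, Hoeffding's inequality shows that, also with probability $1-o(1)$,
$$P(w^+,y)-P(w^-,y)\ge\Delta-2\eta.$$
Fix $y$ and $x$ with both properties.

**Comparing the two groups.** Replacing $y$ by $x$, and $w^\pm$ by a corresponding $z_\ell$, changes (4) by at most $s\eta+\tau\le(s+1)\eta$. Hence
$$\frac1L\sum_{\ell\le L}P(z_\ell,x)-\frac1L\sum_{\ell>L}P(z_\ell,x)\ge\Delta-(2s+4)\eta>2\epsilon+2\eta.$$
On the other hand, $x\in E$, so (7) holds. It follows that $|P(z_\ell,x)-\widetilde P(z_\ell,x)|>\epsilon$ for some $\ell$. Since $t=\Theta(\log n)$, the theorem follows. $\square$

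Together with Theorem 3 for $k_0=1$, this settles the size of PCMC mixtures.

**Corollary 12.** *For every fixed $\epsilon\in(0,1/2)$, the least $m$ such that every RUM on $[n]$ is $\epsilon$-approximated on all slates by a mixture of $m$ PCMC models is $\Theta(\log n)$.*

## 6. Mixtures of other Choice Models

### 6.1. RUMs vs Markov Chain Mixtures

In a Markov chain model, the walks that stop at a given item all continue according to the same law once that item is removed. We use this to show that, in the worst case, these models save only a constant factor over MNLs.

**Theorem 13.** *Fix $\epsilon\in(0,1/16)$. For all sufficiently large $n$ there is a RUM on $[n]$ such that every mixture of Markov chain models that $\epsilon$-approximates it on all slates of size at least $n/6$ has $\Omega(n)$ components.*

*Proof.* Let $r=2^d$ satisfy $n/6<r\le n/3$. We use a set $J$ of $r$ items identified with $\mathbb F_2^d$, and two more items $a_y,b_y$ for each $y\in\mathbb F_2^d$. Write $\chi_y(j)=(-1)^{y\cdot j}$.

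There is one equally likely user for each $j\in J$. This user ranks first all $a_y$ and $b_y$ with $\chi_y(j)=-1$, then $j$, and then everything else. For $S=J\cup\{a_y,b_z\}$ and $j\in J$, we have
$$D_J(j)=\frac1r,\qquad D_S(j)=\frac{(1+\chi_y(j))(1+\chi_z(j))}{4r}.$$
All norms and inner products below are sums over $J$. Put $\chi=\chi_{y+z}$. Every character has nonnegative mean, so $\langle D_S,\chi\rangle\ge1/4$.

Let $M=\sum_{c\le m}p_cM^c$ be an approximating mixture. Let $h^c_s$ be the law of the first item of $J$ visited by chain $c$ when started at $s$. The strong Markov property gives, as vectors on $J$,
$$M_J=M_S+\sum_c\sum_{s\in\{a_y,b_z\}}p_cM^c_S(s)\,h^c_s.\tag{8}$$

Fix $\theta>0$, and obtain $\ell^c_s$ from $h^c_s$ by zeroing the entries greater than $\theta$. At most $1/\theta$ entries are zeroed, and $\|\ell^c_s\|_2^2\le\theta$. Write the double sum in (8) as $V+H$, where $V$ is the contribution of the vectors $\ell^c_s$.

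The vector $H$ has at most $2m/\theta$ nonzero entries, and $0\le H\le M_J$. At each such entry,
$$|M_J(j)-H(j)-1/r|\le|M_J(j)-1/r|+1/r.$$
Thus $\|M_J-H-D_J\|_1\le2\epsilon+2m/(\theta r)$. Since $M_S=M_J-H-V$ on $J$,
$$\frac14-2\epsilon\le\langle M_S,\chi\rangle\le\langle D_J,\chi\rangle+2\epsilon+\frac{2m}{\theta r}
+\sum_cp_c\big(|\langle\ell^c_{a_y},\chi\rangle|+|\langle\ell^c_{b_z},\chi\rangle|\big).$$

Now average over independent uniform $y$ and $z$. The term $\langle D_J,\chi\rangle$ averages to $1/r$. Conditioned on either $y$ or $z$, the character $\chi$ is uniform. By Parseval's identity, each absolute inner product therefore averages to at most $\sqrt\theta$. We obtain
$$\frac14-4\epsilon\le\frac1r+\frac{2m}{\theta r}+2\sqrt\theta.$$
Taking $\sqrt\theta=1/16-\epsilon$ gives $m=\Omega(r)=\Omega(n)$. $\square$

### 6.2. RUMs vs CDM Mixtures

CDMs are pairwise, so Theorem 6 applies to them. Their product form gives a much stronger bound. In particular, Theorem 3 does not extend to all pairwise families that contain the MNLs.

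**Theorem 14.** *Fix $\epsilon\in(0,1/16)$. For all sufficiently large $n$ there is a RUM on $[n]$ such that every mixture of CDMs that $\epsilon$-approximates it on all slates has $\Omega(\sqrt{n/\log n})$ components.*

## 7. Conclusions

For fixed error below $1/2$, the worst-case number of PCMC components needed to approximate a RUM is $\Theta(\log n)$. For fixed error below $1/16$, Markov chain models and CDMs need polynomially many, although all three models have $\Theta(n^2)$ parameters.

Three questions remain open. We do not know whether the factor $\epsilon^{-3}$ in Theorem 3 can be improved, or whether logarithmically many PCMC components are still needed when $\epsilon\ge1/2$. For CDM mixtures, a gap remains between $\sqrt{n/\log n}$ and $n$.

## A. Missing Proofs

### A.1. Proof of Lemma 8

*Proof.* For the first gadget, let $X_1,X_2$ be independent uniform bits, and set $Z^-=X_1\oplus X_2$ and $Z^+=1-Z^-$. Each $X_i$ is independent of $(Z^+,Z^-)$. Take $f_1(x)=f_2(x)=x$ and $f_0(z)=z-1/2$. Then $g(z,x)=1$ exactly when $z=1$ and $x=(0,0)$. Hence $\mathrm E\,g(Z^+,X)=1/4$ and $\mathrm E\,g(Z^-,X)=0$.

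For the second gadget, let $s=K^2$. We first describe the utilities. Let $H$ be uniform on $[K]$ and set $T^+=H+1/2$. Set $T^-=H-1/2$ if $H>1$, and $T^-=K+1/2$ if $H=1$. Then $T^+$ and $T^-$ have the same law.

Given $H=h$, choose $V\in\{0,\dots,K\}^s$ as follows.

- With probability $1-1/K$, one entry equals $h$ and all others are $0$.
- With probability $1/K$, each value in $[K]\setminus\{h\}$ appears exactly $K-1$ times, and all other entries are $0$.

In both cases the entries are put in a uniformly random order. For all $h,h'\in[K]$, whether equal or not,
$$\Pr[V_i=h'\mid H=h]=\frac{K-1}{Ks}.$$
So each $V_i$ is independent of $H$.

In the first case, $T^+>\max_iV_i$, and $T^-<\max_iV_i$ unless $H=1$. Therefore
$$\Pr[T^+>\max_iV_i]-\Pr[T^->\max_iV_i]\ge\Big(1-\frac1K\Big)-\frac2K.$$

It remains to make the variables uniform. All marginal probabilities are multiples of $K^{-3}$. Let $\Sigma=[K^3]$, and choose $f_0$ and $f_i$ to map the uniform law on $\Sigma$ to the laws of $T^\pm$ and $V_i$, respectively. Given the utilities, draw $Z^\pm$ from $f_0^{-1}(T^\pm)$ and $X_i$ from $f_i^{-1}(V_i)$, uniformly and independently.

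Each variable is then uniform on $\Sigma$, and each $X_i$ is independent of $(Z^+,Z^-)$. Finally, $f_0$ takes only non-integer values, while the other $f_i$ take integer values. $\square$

### A.2. Proof of Lemma 11

*Proof.* Take $\kappa$ from Fact 9. We maintain a partition of $\prod_j\Omega_j$ into boxes. Each box has a counter $c\in\{0,\dots,m\}$, and the first $c$ bits of the signature are constant on it. A box is *finished* if $c=m$. Initially there is one box, with counter $0$.

In each round we refine every unfinished box. By Fact 9, it has a sub-box of relative density at least $\kappa$ on which bit $c+1$ is constant. Split each side into the corresponding side of this sub-box and its complement. This produces at most $2^h$ nonempty boxes. The chosen sub-box receives counter $c+1$, and the others keep counter $c$.

Give a point potential $2^{m-c}$ if its box is unfinished with counter $c$, and potential $0$ otherwise. The average potential starts at $2^m$, and each round multiplies it by at most $1-\kappa/2$. After
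$$T=\Big\lceil\frac2\kappa\ln\frac{2^{m+1}}\rho\Big\rceil$$
rounds, the unfinished boxes thus have total density at most $\rho/2$.

Every finished box is contained in $E$ or disjoint from it. Those contained in $E$ have total density at least $\rho/2$, and there are at most $2^{hT}$ of them. One of them has density at least $\rho\,2^{-hT-1}$. Since $\ln(2^m/\rho)\ge\ln2$, this is at least $(\rho2^{-m})^C$ for a constant $C$ depending only on $h$ and $\kappa$. $\square$

### A.3. Proof of Theorem 14

*Proof.* Let $r=\lfloor\sqrt{n/\log n}\rfloor$, $t=\lfloor n/(3r)\rfloor$, and $N=rt=\Theta(n)$. We use the items $J=[r]$, and two more items $a_{j,u},b_{j,u}$ for each $(j,u)\in[r]\times[t]$.

There are $N$ equally likely users. The ranking of user $(j,u)$ begins with $a_{j,u}\succ b_{j,u}\succ j$. For $x,y\in\{0,1\}^N$, let
$$S(x,y)=J\cup\{a_{j,u}:x_{j,u}=0\}\cup\{b_{j,u}:y_{j,u}=0\}.$$
The restriction of its winning distribution to $J$ is the vector $R(x,y)$ given by
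$$R(x,y)_j=\frac1N\sum_ux_{j,u}\,y_{j,u}.$$
Changing one input bit moves $R$ by at most $1/N$ in $\ell_1$. Fix $\eta>0$ with $4\epsilon+11\eta\le1/4$, and consider an $\epsilon$-approximating mixture of $m$ CDMs.

We first find a large box on which the predictions are close to a low-dimensional set. In a single CDM, the unnormalized weight of $j\in J$ in $S(x,y)$ factors as $f_j(x)g_j(y)$, with positive factors. Comparing the ratio of two such weights with a constant is therefore a test of the form $a(x)\ge b(y)$. By Fact 9, each such test can be made constant by passing to a sub-box of constant relative density.

With $r-1$ tests, we fix an item of maximum weight in $J$. With $O(r\log r)$ further tests, binary search fixes the ratio of every weight to this maximum, to within $\eta/(2r)$. The vector of ratios then varies by at most $\eta/2$ in $\ell_1$ over the box, and its norm is at least $1$. Its normalization, which is the CDM's winning distribution conditioned on $J$, thus varies by at most $\eta$.

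Doing this for all components gives a box $A\times B$ of density $2^{-O(mr\log r)}$ and distributions $v^1,\dots,v^m$ on $J$. Throughout the box, the mixture's prediction on $J$ is within $\eta$ of
$$\Big\{\sum_c\lambda_cv^c:\ \lambda\ge0,\ \sum_c\lambda_c\le1\Big\}.$$
The unit ball of $\ell_1^m$ has an $\eta$-net of size at most $(3/\eta)^m$. Hence there is a set $\mathcal N$ of at most $(3/\eta)^m$ vectors such that $R(x,y)$ is within $2\epsilon+2\eta$ of $\mathcal N$ for all $(x,y)\in A\times B$.

If the box has density less than $e^{-\eta^2N/2}$, then $m=\Omega(N/(r\log r))=\Omega(\sqrt{n/\log n})$ and we are done. Suppose otherwise, and fix $\sigma\in\{0,1\}^r$. Draw $x'$ uniformly. Set $y'_{j,u}=x'_{j,u}$ if $\sigma_j=1$, and $y'_{j,u}=1-x'_{j,u}$ if $\sigma_j=0$. Then $y'$ is also uniform, and
$$\mathrm E\,\Big\|R(x',y')-\frac\sigma{2r}\Big\|_1\le\frac1{2\sqrt t}.$$
By Markov's inequality and Fact 1, with positive probability this norm is at most $\eta$, and $x'$ and $y'$ are within distance $\eta N$ of $A$ and $B$, respectively. So some $(x,y)\in A\times B$ has $R(x,y)$ within $3\eta$ of $\sigma/(2r)$. Every vector $\sigma/(2r)$ is therefore within $2\epsilon+5\eta$ of $\mathcal N$.

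By the Gilbert–Varshamov bound, there are $2^{\Omega(r)}$ strings $\sigma$ at pairwise Hamming distance at least $(1/2-\eta)r$. Their vectors $\sigma/(2r)$ are at pairwise $\ell_1$ distance at least $1/4-\eta/2>2(2\epsilon+5\eta)$, so they require distinct points of $\mathcal N$. Thus $(3/\eta)^m\ge2^{\Omega(r)}$, which gives $m=\Omega(r)=\Omega(\sqrt{n/\log n})$. $\square$
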